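\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{theorem}
\usepackage{cite}
\usepackage{enumerate}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

{\theorembodyfont{\slshape}\newtheorem{theorem}{Theorem}[section]}
{\theorembodyfont{\slshape}\newtheorem{proposition}[theorem]{Proposition}}
{\theorembodyfont{\upshape}\newtheorem{problem}[theorem]{Problem}}
{\theorembodyfont{\upshape}\newtheorem{remark}[theorem]{Remark}}
{\theorembodyfont{\upshape}\newtheorem{assumption}[theorem]{Assumption}}

\title{\LARGE \bf
Local Convergence of Sequential Quadratic Programming with Poor Hessian Approximation: Exact Rate and Undecidability
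}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential Quadratic Programming (SQP) with a cheap Hessian approximation can fail arbitrarily close to a solution. At a nondegenerate solution, an eigenvalue test tells whether it converges and how much damping is needed. This paper determines what becomes of that test when constraints are weakly active or redundant. Under the Mangasarian--Fromovitz constraint qualification alone, the local rate is shown to be the growth rate of an explicit homogeneous map. With a unique multiplier, this gives an exact test without strict complementarity. With several multipliers, it suffices that one of them passes the eigenvalue test. The main result is that no exact test exists in this last case: local convergence is undecidable. This holds already for the Gauss--Newton method on linear least squares problems with bounds and two convex quadratic constraints, where no algorithm can distinguish finite termination from exponential instability. The question also remains undecidable under strict complementarity.
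\end{abstract}

\section{INTRODUCTION}
Sequential Quadratic Programming (SQP) replaces a Nonlinear Programming (NLP) problem by successive Quadratic Programming (QP) subproblems~\cite{Boggs}. In real-time control it is common to take full steps and to substitute a cheap positive semidefinite matrix $B$ for the Hessian $H$ of the Lagrangian. The Generalized Gauss--Newton (GGN) method is the standard example. Such an iteration need not converge, however good the initial estimate. Nguyen, Lazar and Butler~\cite{NLB} proposed to restore convergence by interpolating, with a coefficient $\alpha$, between the SQP step and a feasibility step; see also~\cite{Torrisi} for $B=I$. To use this remedy, one needs to know which pairs $(B,\alpha)$ give local convergence.

The answer is known when the active constraint gradients are linearly independent and strict complementarity holds. Convergence is then linear exactly when
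\begin{equation}\label{eqn:classical}
0\prec \alpha H\prec 2B
\end{equation}
on the null space of the active constraints. This test goes back to Bock~\cite{Bock}, is developed in~\cite{Messerer}, and underlies recent work such as~\cite{Frey}. However, inequality constraints can be weakly active or redundant, and for such problems we know only of sufficient conditions. Strict complementarity can be dropped if $B$ is close to $H$~\cite{Bonnans,Nurkanovic}. Nonunique multipliers have been treated with exact Hessians~\cite{Wright}, and with $B=I$ and a line search~\cite{Anitescu}.

This paper settles whether an exact test exists under the Mangasarian--Fromovitz constraint qualification (MFCQ). We first identify the exact local rate. It yields a necessary and sufficient test when the multiplier is unique. It also shows that~\eqref{eqn:classical}, imposed on the span of the critical cone, guarantees convergence as soon as it holds for \emph{one} multiplier. We then prove the main result: with nonunique multipliers, \emph{no algorithm can decide whether SQP converges locally}. This is not caused by the borderline rate $1$, since even the rate $0$ cannot be distinguished from a rate of at least $4$. Table~\ref{tbl:summary} summarizes the results.

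\begin{table}[h]
\caption{Deciding local linear convergence under MFCQ}
\label{tbl:summary}
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
\textit{Multiplier} & \textit{With strict} & \textit{Without strict}\\
 & \textit{complementarity} & \textit{complementarity}\\
\hline
unique & eigenvalue test~\eqref{eqn:classical} & exact test, co-NP-hard\\
 & (known) & (Thm.~\ref{thm:unique}, Rem.~\ref{rem:hard})\\
\hline
not unique & undecidable & undecidable\\
 & (Thm.~\ref{thm:strict}) & (Thm.~\ref{thm:convex})\\
\hline
\end{tabular}
\end{center}
\end{table}

Several ideas are borrowed. A maximum over multipliers is familiar from sensitivity analysis~\cite{BS} and from the study of QP multipliers in~\cite{Wright}. Our reductions start from Hooper's theorem~\cite{Hooper} and adapt the proof by Blondel, Bournez, Koiran and Tsitsiklis~\cite{BBKT} that stability of saturated linear systems is undecidable. That result does not transfer directly to SQP, because Hessians are symmetric and symmetric networks settle into cycles of length at most two~\cite{Marcus}. The new mechanism is that the QP switches between multipliers. This switching can make symmetric matrices run an arbitrary nonsymmetric network, without creating any other nonconvergent orbit.

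Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:method} defines the iteration. The rate and the convergence tests are derived in Section~\ref{sec:rate}. Section~\ref{sec:undecidable} proves undecidability. Two examples follow in Section~\ref{sec:example}, and Section~\ref{sec:conclusions} concludes.

\section{NOTATION}\label{sec:notation}
The Euclidean norm is $\|\cdot\|$, the 1-norm is $\|\cdot\|_1$, and $\|u\|_B^2:=u^TBu$. Gradients are row vectors, and $\one$ is the vector of ones. The polar of a cone $\cK$ is $\cK^\circ$. For $h\in[0,\infty]$, $\sigma_h(\xi):=\min\{h,\max\{0,\xi\}\}$, taken componentwise. A subscript $+$ marks the value after one step, and $\Phi^k$ is the $k$-fold composition of $\Phi$. A map is homogeneous if $\Phi(\tau u)=\tau\Phi(u)$ for all $\tau\ge0$.

\section{THE INTERPOLATED SQP METHOD}\label{sec:method}
Let $F_1,F_2,F_3$ be twice continuously differentiable on $\Rset^n$, with Jacobians $J_1,J_2,J_3$.
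\begin{problem}[NLP]\label{prb:NLP}
\[
\min_x\ F_1(x)\quad\text{subject to}\quad F_2(x)=0,\ \ F_3(x)\le0 .
\]
\end{problem}
Let $F$ stack $F_2$ and $F_3$, let $J$ be its Jacobian, and let $\cL(x,\lambda):=F_1(x)+\lambda^TF(x)$. Fix a Karush--Kuhn--Tucker (KKT) point $x_*$. Inactive constraints play no role locally, so we take $F_3(x_*)=0$.
\begin{assumption}[MFCQ]\label{asu:MFCQ}
The matrix $J_2(x_*)$ has full row rank, and some $y$ satisfies $J_2(x_*)y=0$ and $J_3(x_*)y<0$.
\end{assumption}
The multipliers at $x_*$ then form a compact polytope $\Lambda$. Strict complementarity means that some $\lambda\in\Lambda$ is positive on all inequalities. Put $H(\lambda):=\nabla^2_{xx}\cL(x_*,\lambda)$, define the critical cone
\[
\cK:=\{y: J_1(x_*)y=0,\ J_2(x_*)y=0,\ J_3(x_*)y\le0\},
\]
and let $\cT$ be its span. We omit the trivial case $\cK=\{0\}$.

For $\alpha\in(0,1]$, the iteration is $x_{k+1}=x_k+\Delta x_k$, where $\Delta x_k$ is any solution of the following problem at $x=x_k$.
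\begin{problem}[QP Subproblem]\label{prb:QP}
\begin{align*}
\min_{\Delta x}\quad&\tfrac12\Delta x^TB(x)\Delta x+\alpha J_1(x)\Delta x\\
\text{subject to}\quad&F_2(x)+J_2(x)\Delta x=0,\\
&F_3(x)+J_3(x)\Delta x\le0 .
\end{align*}
\end{problem}
\begin{assumption}\label{asu:B}
The matrix $B(x)$ is symmetric, positive semidefinite and continuous in $x$, and $B:=B(x_*)$ is positive definite on $\cT$.
\end{assumption}
Both assumptions are in force throughout. The choice $\alpha=1$ is ordinary full-step SQP, while $\alpha=0$ would give a pure feasibility step. Without inequalities the solution is affine in $\alpha$, so it is the interpolated step of~\cite{NLB} formed with the first feasible direction listed there. Problem~\ref{prb:QP} is how we extend that step to inequalities.

We say that the iteration \emph{converges locally with rate} $\kappa\in(0,1)$ if there is a $C$ such that $\|x_k-x_*\|\le C\kappa^k\|x_0-x_*\|$ for all $k$ and all $x_0$ near $x_*$. Local linear convergence means that such a $\kappa$ exists.

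\section{LOCAL CONVERGENCE RATE}\label{sec:rate}
The iteration need not be differentiable at $x_*$. Its Jacobian is replaced by the map $\Phi:\Rset^n\to\cK$, where $\Phi(u)$ is the minimizer over $y\in\cK$ of
\begin{equation}\label{eqn:Phi}
\tfrac12\|y-u\|_B^2+\alpha\max_{\lambda\in\Lambda}\,(y-\tfrac12u)^TH(\lambda)u .
\end{equation}
This function is strongly convex on $\cT$. Hence $y=\Phi(u)$ if and only if some $\lambda\in\Lambda$ attains the maximum in~\eqref{eqn:Phi} and
\begin{equation}\label{eqn:saddle}
\begin{gathered}
g:=-B(y-u)-\alpha H(\lambda)u\in\cK^\circ,\\
y\in\cK,\qquad g^Ty=0 .
\end{gathered}
\end{equation}
The map $\Phi$ is homogeneous and bounded on bounded sets. Its graph is closed, so it is continuous. The numbers $m_k:=\max_{\|u\|\le1}\|\Phi^k(u)\|$ are submultiplicative, and we define
\[
\rho:=\lim_{k\to\infty}m_k^{1/k}=\inf_{k\ge1}m_k^{1/k}.
\]
Restricting $u$ to $\cK$ does not change the limit.

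\begin{proposition}\label{pro:step}
For $x=x_*+e$ near $x_*$, Problem~\ref{prb:QP} has a solution, and $e+\Delta x=\Phi(e)+o(\|e\|)$ uniformly over its solutions.
\end{proposition}
\begin{proof}
By MFCQ the QP has feasible points that tend to $0$ with $e$. At $x_*$, its cost is positive at every nonzero feasible point: the linear term is nonnegative and vanishes only on $\cK$, where the quadratic term is positive. For fixed $r>0$ and small $e$, compactness therefore gives a uniform positive lower bound for the cost at feasible points of norm $r$. By convexity, solutions exist and have norm below $r$. Thus $\Delta x\to0$ as $e\to0$.

Take a sequence $e\to0$, $e\ne0$, and put $e_+:=e+\Delta x$ and $\tau:=\|e\|+\|e_+\|$. Write the QP multiplier as $\alpha\hat\lambda$, so that
\[
B(x)\Delta x+\alpha\nabla_x\cL(x,\hat\lambda)^T=0 .
\]
By MFCQ, $\hat\lambda$ is bounded. Along a subsequence, $\hat\lambda\to\lambda\in\Lambda$ and $(e,e_+)/\tau\to(u,y)$. Expanding the last equation shows that $\alpha\nabla_x\cL(x_*,\hat\lambda)^T/\tau$ tends to the vector $g$ of~\eqref{eqn:saddle}. The signs of $\hat\lambda$ place these vectors in $\cK^\circ$, so $g\in\cK^\circ$.

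The linearized constraints expand as
\[
F(x)+J(x)\Delta x=J(x_*)e_++F''(x_*)[e,e_+-\tfrac12e]+o(\tau^2).
\]
Dividing by $\tau$ and using feasibility and complementarity gives $y\in\cK$. For each $\lambda'\in\Lambda$, the same two properties give $(\hat\lambda-\lambda')^T(F(x)+J(x)\Delta x)\ge0$. Since $(\hat\lambda-\lambda')^TJ(x_*)=\nabla_x\cL(x_*,\hat\lambda)$, division by $\tau^2$ yields
\[
g^Ty+\alpha(y-\tfrac12u)^T\big(H(\lambda)-H(\lambda')\big)u\ge0 .
\]
The choice $\lambda'=\lambda$ gives $g^Ty=0$, and then $\lambda$ attains the maximum in~\eqref{eqn:Phi}. Hence $y=\Phi(u)$. As $\|u\|+\|y\|=1$ and $\Phi(0)=0$, we have $u\ne0$. Every sequence thus has a subsequence along which $(e_+-\Phi(e))/\|e\|\to0$.
\end{proof}

\begin{theorem}\label{thm:rate}
The iteration converges locally with rate $\kappa\in(0,1)$ if $\kappa>\rho$, and only if $\kappa\ge\rho$. Moreover, $\rho<1$ if every orbit of $\Phi$ tends to $0$, and $\rho=0$ if every orbit reaches $0$.
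\end{theorem}
\begin{proof}
Let $e_k:=x_k-x_*$. Proposition~\ref{pro:step}, homogeneity and uniform continuity on bounded sets give $e_k=\Phi^k(e_0)+o(\|e_0\|)$ for each fixed $k$. If $\kappa>\rho$, choose $k$ with $m_k<\kappa^k$. Near $x_*$, every $k$ steps then reduce the error by the factor $\kappa^k$, with bounded growth in between. Conversely, given convergence with rate $\kappa$, take $e_0=\tau u$ and let $\tau\to0$ to get $m_k\le C\kappa^k$.

If all orbits tend to $0$, finitely many of the open sets $\{u:\|\Phi^k(u)\|<\frac12\}$ cover the unit sphere. Every norm is then halved within a bounded number of steps, so $\rho<1$. If all orbits reach $0$, apply this to $\tau\Phi$ for every $\tau>0$.
\end{proof}

We next determine when a suitable coefficient exists. Sufficiency below is a full-step version of known results~\cite{Anitescu,DL}.
\begin{proposition}\label{pro:SOSC}
Some $\alpha$ gives $\rho<1$ if and only if
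\begin{equation}\label{eqn:SOSC}
\varphi(u):=\max_{\lambda\in\Lambda}u^TH(\lambda)u>0\quad\text{for all }u\in\cK\setminus\{0\}.
\end{equation}
In that case all sufficiently small $\alpha$ do.
\end{proposition}
\begin{proof}
Let $\varphi\ge m\|\cdot\|_B^2$ on $\cK$ with $m>0$, and let $\alpha H(\lambda)\preceq B$ on $\cT$ for all $\lambda\in\Lambda$. For $u,y\in\cK$, the function~\eqref{eqn:Phi} is then at least $\alpha\varphi(y)/2$. Comparing $\Phi(u)$ with $y=(1-s)u$, where $s=\alpha m/2\le\frac12$, gives
\[
\varphi(\Phi(u))\le(1-2s)\varphi(u)+\tfrac{s^2}{\alpha}\|u\|_B^2\le(1-\tfrac34\alpha m)\varphi(u).
\]
Hence $\rho<1$. If~\eqref{eqn:SOSC} fails, let $u$ minimize $\varphi$ over the $B$-unit vectors of $\cK$, with value $-\nu\le0$. Then $u$ minimizes $\varphi+\nu\|\cdot\|_B^2$ over $\cK$. So for some $\lambda$ attaining $\varphi(u)$, the vector $-(H(\lambda)+\nu B)u$ lies in $\cK^\circ$ and is orthogonal to $u$. By~\eqref{eqn:saddle}, $\Phi(u)=(1+\alpha\nu)u$, and $\rho\ge1$.
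\end{proof}

A second-order condition must therefore be added to the convergence theorem of~\cite{NLB}. For example, when $-x_{[1]}^2$ is minimized subject to $x_{[2]}=0$ with $B=I$, each step multiplies $x_{[1]}$ by $1+2\alpha$.

\begin{theorem}\label{thm:unique}
Let $\Lambda=\{\lambda\}$ and $H:=H(\lambda)$. Then
\begin{equation}\label{eqn:cone}
\rho=\max_{\substack{u,v\in\cK\\ \|u\|_B\le1,\ \|v\|_B\le1}}v^T(B-\alpha H)u .
\end{equation}
Local linear convergence holds if and only if $\|u-v\|_B^2+2\alpha v^THu>0$ for all $u,v\in\cK$ that are not both zero.
\end{theorem}
\begin{proof}
Give $\cT$ the inner product $\langle v,u\rangle:=v^TBu$, and define a self-adjoint operator $A$ on $\cT$ by $\langle v,Au\rangle=v^T(B-\alpha H)u$. For $u\in\cK$, $\Phi(u)$ is the projection of $Au$ onto $\cK$. Hence $\langle v,Au\rangle\le\langle v,\Phi(u)\rangle$ for $v\in\cK$, with equality at $v=\Phi(u)$. If $s$ is the maximum in~\eqref{eqn:cone}, this gives $\|\Phi(u)\|_B\le s\|u\|_B$, so $\rho\le s$. If $s>0$, a maximizing pair satisfies $s\le\langle v,\Phi(u)\rangle\le\|\Phi(u)\|_B\le s$. Thus $\Phi(u)=sv$ and, by symmetry, $\Phi(v)=su$. So $\rho=s$. Finally, $s<1$ is equivalent to $2\langle v,Au\rangle<\|u\|_B^2+\|v\|_B^2$ for all nonzero pairs, which is the stated test.
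\end{proof}

\begin{remark}\label{rem:hard}
The quantity~\eqref{eqn:cone} is a cone-constrained singular value~\cite{Seeger}. For rational data the test is a strict copositivity problem, so it is decidable. It is co-NP-hard even for strictly convex QPs with bounds. Given a symmetric $Q$, choose $\epsilon>0$ with $0\preceq W:=I-\epsilon Q\preceq2I$. Minimize $\frac12x^THx$ over $x\ge0$ with $B=I$, $\alpha=1$ and $H=\left[\begin{smallmatrix}3I&-W\\-W&3I\end{smallmatrix}\right]\succ0$. By~\eqref{eqn:cone} and the Cauchy--Schwarz inequality, $\rho=\max\{a^TWa:a\ge0,\ \|a\|=1\}$. So $\rho<1$ exactly when $Q$ is strictly copositive, which is co-NP-hard to decide~\cite{Murty}.
\end{remark}

With several multipliers, the QP may pick a different one at each step. Nevertheless, one good multiplier is enough, and nothing is required of the others. A related use of an optimal multiplier to set the step size appears in~\cite{ZL} for convex problems.
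\begin{theorem}\label{thm:one}
Let $\kappa\ge\frac12$. If some $\lambda'\in\Lambda$ satisfies
\[
(1-\kappa)B\preceq\alpha H(\lambda')\preceq(1+\kappa)B\quad\text{on }\cT,
\]
then $\rho\le\kappa$. In particular, local linear convergence holds if one multiplier satisfies~\eqref{eqn:classical} on $\cT$.
\end{theorem}
\begin{proof}
It suffices to treat $\kappa>\frac12$. Let $u\in\cK$, $y=\Phi(u)$ and $z=y-\frac12u$. By~\eqref{eqn:saddle}, $g^Tz\ge0$. Therefore
\[
\alpha z^TH(\lambda')u\le\alpha z^TH(\lambda)u\le-z^TB(y-u).
\]
Choose a $B$-orthonormal basis of $\cT$ in which $B-\alpha H(\lambda')$ is diagonal, with entries $a_i\in[-\kappa,\kappa]$. The inequality becomes $\sum_i(y_i-\frac12u_i)(a_iu_i-y_i)\ge0$. Put $p_i:=\frac12-a_i/(4\kappa^2)\in(0,1)$. Then
\begin{multline*}
p_i(\kappa^2u_i^2-y_i^2)-(y_i-\tfrac12u_i)(a_iu_i-y_i)\\
=(1-p_i)(y_i^2+\kappa^2u_i^2)-(a_i+\tfrac12)u_iy_i .
\end{multline*}
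This is nonnegative, because
\[
2\kappa(1-p_i)\pm(a_i+\tfrac12)=(\kappa\pm a_i)(\kappa\pm\tfrac12)/\kappa\ge0 .
\]
Summing over $i$ gives $\sum_ip_iy_i^2\le\kappa^2\sum_ip_iu_i^2$.
\end{proof}

\section{UNDECIDABILITY OF LOCAL CONVERGENCE}\label{sec:undecidable}
This section shows that no computable refinement of Theorem~\ref{thm:one} is both necessary and sufficient. Fix a rational $\alpha\in(0,1]$.

A configuration of a deterministic one-tape Turing machine consists of a state, a head position and an arbitrary two-sided infinite tape. The machine is \emph{mortal} if it halts from every configuration, and \emph{immortal} otherwise. Hooper~\cite{Hooper} proved that no algorithm decides whether a given machine is mortal.

We need the following variant of the construction in~\cite{BBKT}. It uses the standard encoding of a tape by two real numbers~\cite{Moore}.

\begin{proposition}\label{pro:network}
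From a Turing machine one can compute a rational $d\times d$ matrix $W$ and a rational $\beta>0$ such that, for both $h=1$ and $h=\infty$, the system
\begin{equation}\label{eqn:network}
\xi_{k+1}=\sigma_h(W\xi_k)
\end{equation}
has the following properties.
\begin{enumerate}[(i)]
\item If the machine is mortal, every orbit reaches $0$.
\item If it is immortal, some orbit satisfies $\xi_k\in[0,1]^d$ and $\one^T\xi_k\ge\beta$ for all $k$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. \textit{A piecewise affine map.} Label the states by distinct rationals in $[0,1]$ and the symbols by $0,\dots,m-1$. Put $g_i(a):=(a+2i)/(2m)$. Suppose that in state $q$, reading $j$, the machine writes $l$ and enters $q'$. For each symbol $i$, define $f$ on the box $\{q\}\times g_i([0,1])\times g_j([0,1])$ by
\[
f(q,g_i(a),g_j(b)):=\begin{cases}(q',g_l(g_i(a)),b)&\text{(right move)},\\(q',a,g_i(g_l(b)))&\text{(left move)}.\end{cases}
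\]
We may assume that there is at least one instruction. The boxes $R$ are disjoint, and on each of them $f$ is a rational affine map $f_R$ into $[0,1]^3$.

The map $f$ has an infinite orbit if and only if the machine is immortal. In one direction, encode a half-tape $i_1i_2\cdots$ by the limit of $g_{i_1}\circ\cdots\circ g_{i_k}(0)$. In the other, decode $g_i(a)$, $a\in[0,1]$, as $i$ followed by the decoding of $a$, and decode all other numbers as $00\cdots$. Encoding turns machine steps into steps of $f$, and decoding does the reverse.

2. \textit{A homogeneous extension.} With distances in the maximum norm, let
\[
\bar f(\zeta):=\max_R\big(f_R(\zeta)-L\dist(\zeta,R)\one\big)
\]
componentwise, and $\bar d(\zeta):=\min_R\dist(\zeta,R)$. For a large computable $L$, $\bar f=f$ on the boxes. Both functions are built from rational affine functions by maxima and minima. Multiply their constant terms by a new variable $r$ to obtain homogeneous functions $\bar f(r,\zeta)$ and $\bar d(r,\zeta)$. On nonnegative $(r,s,\zeta)\in\Rset^5$, define $\Psi$ by
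\begin{gather*}
r_+=\min\{r,2s\},\qquad \zeta_+=\sigma_{r_+}(\bar f(r,\zeta)),\\
s_+=\sigma_{r_+}(2s-r-\bar d(r,\zeta)).
\end{gather*}
Its values lie in the cone $\cC:=\{0\le s\le r,\ 0\le\zeta\le r\one\}$. An infinite orbit of $f$ gives an orbit of $\Psi$ with $r=s=1$.

Suppose instead that the machine is mortal, and start in $\cC$ with $r>0$. While $s\ge r/2$, $r$ is constant and
\[
r-s_+\ge\min\{r,\ 2(r-s)+\bar d\}.
\]
The term $\bar d$ cannot vanish forever in this regime, since $\zeta/r$ would be an infinite orbit of $f$. Hence $s<r/2$ eventually. One step later $s=0$, and after another step the state is $0$.

3. \textit{Layers.} Use $\max\{a,b\}=b+\sigma_\infty(a-b)$, and store signed numbers by their positive and negative parts. This writes $\Psi$ as a composition of layers $\xi\mapsto\sigma_\infty(W_l\xi)$ with rational $W_l$. Since $\sigma_r(a)=\sigma_\infty(r-\sigma_\infty(r-a))$, the last layer can be taken as $(r,b)\mapsto\sigma_\infty(r,r\one-b)$. Divide the first matrix and multiply the last by a constant so large that inputs in $[0,1]^5$ give intermediate values at most $1$.

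For either $h$, the last layer maps nonnegative vectors into $\cC\cap[0,h]^5$, and on this set the layers with $\sigma_h$ compute $\Psi$. Let $W$ be the block cyclic matrix with blocks $W_l$. An orbit of~\eqref{eqn:network} consists of finitely many independent signals passing cyclically through the layers, so (i) follows from part 2. For (ii), use a single signal with $r=s=1$. Its norm in each layer is bounded below in terms of the norms of the $W_l$, which gives $\beta$.
\end{proof}

Consider now the following convex problem in $x=(w,t)$, where $H_1$ and $H_2$ are positive definite.
\begin{problem}\label{prb:convex}
\begin{align*}
\min_{w,t}\quad&\tfrac12\|w\|^2+\tfrac12(t+1)^2\\
\text{subject to}\quad&\tfrac1{2\alpha}w^TH_iw\le t\ \ (i=1,2),\qquad w\ge0 .
\end{align*}
\end{problem}
Its unique solution is $x_*=0$. Slater's condition holds, hence so does MFCQ. The set $\Lambda$ is a segment, and $H(\lambda)\succ0$ on all of it. The GGN approximation is $B=I$.

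\begin{theorem}\label{thm:convex}
From a Turing machine one can compute rational $H_1,H_2\succ0$ for which the iteration on Problem~\ref{prb:convex} with $B=I$ behaves as follows.
\begin{enumerate}[(i)]
\item If the machine is mortal, then $\rho=0$, and every run started near $x_*$ reaches $x_*$ in finitely many steps.
\item If it is immortal, then $\rho\ge4$, and there are runs started arbitrarily near $x_*$ that leave a fixed neighborhood of it.
\end{enumerate}
Hence local convergence is undecidable for this class.
\end{theorem}
\begin{proof}
Take $W$ from Proposition~\ref{pro:network} and put $V:=4W$. Let $\ell\ge1$ be a rational bound on the sum of the absolute values of the entries of $V$. For $w=(a,b)\in\Rset^d\times\Rset^d$, define
\[
H_1:=\begin{bmatrix}P&-V^T\\-V&Q\end{bmatrix},\qquad H_2:=\begin{bmatrix}Q&-V\\-V^T&P\end{bmatrix},
\]
where $P:=2\ell I+2\ell\one\one^T$ and $Q:=2\ell I+11\ell^2\one\one^T$. Since $\|V\|\le\ell$, we have $H_i\succeq\ell I$. Exchanging $a$ and $b$ exchanges $H_1$ and $H_2$.

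Let $\alpha s$ be the sum of the QP multipliers of the two quadratic constraints. Stationarity in $t$ gives $s=1+t+\Delta t/\alpha$. By Proposition~\ref{pro:step}, $s\in[\frac12,2]$ on a neighborhood $U$ of $x_*$. The other KKT conditions give
\begin{equation}\label{eqn:relu}
w_+=\sigma_\infty\big((1-\alpha)w-s\bar Hw\big),
\end{equation}
where $\bar H$ is a convex combination of those $H_i$ that maximize $(w_+-\frac12w)^TH_iw$. The map $\Phi$ is given by the same rule with $s=1$ and $t_+=0$.

After one step $w\ge0$. Each entry in the first block of the argument of~\eqref{eqn:relu} is then at most $s\ell(\|b\|_1-2\|a\|_1)$. So $a_+=0$ if $\|a\|_1\ge\|b\|_1$, and likewise $b_+=0$ if $\|b\|_1\ge\|a\|_1$. After two steps, at most one block is nonzero.

Let $w=(a,0)$ with $0\ne a\ge0$. Then $a_+=0$ and $\|b_+\|_1\le2\ell\|a\|_1$, so
\begin{align*}
&(w_+-\tfrac12w)^T(H_1-H_2)w\\
&\qquad=\tfrac12(11\ell^2-2\ell)\|a\|_1^2-b_+^T(V-V^T)a\\
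&\qquad\ge(\tfrac92-4)\ell^2\|a\|_1^2>0 .
\end{align*}
Thus $\bar H=H_1$. The case $w=(0,b)$ is symmetric, and we obtain
\[
(a,0)\mapsto(0,4s\,\sigma_\infty(Wa)),\quad(0,b)\mapsto(4s\,\sigma_\infty(Wb),0).
\]
Up to positive factors, the nonzero block therefore follows~\eqref{eqn:network} with $h=\infty$ exactly.

If the machine is mortal, every orbit of $\Phi$ reaches $0$. By Theorem~\ref{thm:rate}, $\rho=0$ and runs started near $x_*$ stay in $U$. Hence they reach $w=0$. From there the QP gives $w_+=0$ and $t_+=\max\{0,t-\alpha(t+1)\}$, which is $0$ for small $t$.

If the machine is immortal, start at $w=(\tau\xi_0,0)$, $t=0$, with $\xi_0$ from Proposition~\ref{pro:network}(ii) and any $\tau>0$. Then $\|w_k\|_1\ge2^k\tau\beta$ as long as the run stays in $U$, so it leaves $U$, which we may take bounded. Setting $s=1$ gives $\rho\ge4$.
\end{proof}

This proof uses weakly active bounds to erase unwanted components. The next theorem shows that nonunique multipliers alone already cause undecidability. Its proof uses two extra variables as a clock that forces the multipliers to alternate.

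\begin{theorem}\label{thm:strict}
From a Turing machine one can compute an NLP with rational data, a convex quadratic cost and quadratic inequality constraints, whose solution $x_*=0$ satisfies MFCQ, strict complementarity and~\eqref{eqn:SOSC}, such that the following holds for $B=\nabla^2F_1$.
\begin{enumerate}[(i)]
\item If the machine is mortal, then $\rho<1$.
\item If it is immortal, then $\rho>1$, and there are unbounded runs started arbitrarily near $x_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. \textit{The NLP.} Given finitely many symmetric matrices $A_i$ with convex hull $\cA$, minimize $t+\frac12\|w\|^2$ subject to
\[
\tfrac1{2\alpha}w^T\big((1-\alpha)I-A_i\big)w\le t\quad\text{for all }i.
\]
At the origin MFCQ holds, $\Lambda$ is the unit simplex, strict complementarity holds, and $\cK=\{t=0\}$. If $\cA$ contains a matrix $A\prec I$, then~\eqref{eqn:SOSC} holds and the origin is the unique solution. With $B=\diag(I,0)$, the QP step in $w$ is exactly $\Phi$. It is characterized by
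\begin{equation}\label{eqn:select}
w_+=Aw,\qquad A\in\arg\min_{A'\in\cA}z^TA'w,
\end{equation}
where $z:=w_+-\frac12w$. We call $z^TA'w$ the \emph{price} of $A'$.

2. \textit{The matrices.} Take $W$ and $\beta$ from Proposition~\ref{pro:network}. Split $w=(c,v)$ and $z=(z_c,z_v)$, where $c=(p,q)\in\Rset^2$ and $v=(r,s,a,b,b')\in\Rset^2\times(\Rset^d)^3$. For $\nu\in[-1,0]^d$, define symmetric matrices by
\begin{align*}
N_\nu v&:=(-r+\nu^Tb,\ 0,\ b+b',\ a+r\nu,\ a),\\
Dv&:=(0,\ \one^T(b'-b),\ 0,\ -s\one,\ s\one),\\
Sv&:=(-r,\ 0,\ W(b'-b),\ -W^Ta,\ W^Ta)+Dv .
\end{align*}
A constant $M$, depending only on $W$ and $\beta$, is fixed in part 6. Let $\epsilon>0$ be rational, and put $\delta:=\epsilon^2$, $\eta:=\epsilon^3$, $\gamma:=1+\eta$ and
\begin{gather*}
Z:=\diag(1,-1),\qquad G:=\diag(\gamma+\tfrac12,\gamma-\tfrac12),\\
E_\pm:=\delta\begin{bmatrix}-1&\pm1\\ \pm1&-1\end{bmatrix}.
\end{gather*}
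We write block diagonal matrices as pairs and form two groups:
\begin{align*}
(-):\ &(E_-,\gamma N_\nu)\text{ for }\nu\in\{-1,0\}^d,\quad(E_-+\eta Z,0);\\
(+):\ &(E_+,\gamma S),\quad(E_++\eta Z,0),\quad(E_+-3\eta Z,MD).
\end{align*}
Call the members with second block $0$ \emph{idle}, and call the last member the \emph{brake}. The $A_i$ are all sums of a member and a matrix $(\gamma Z+\mu G,0)$ with $\mu=\pm0.01$. In~\eqref{eqn:select}, the price is then minimized separately over $\mu\in[-0.01,0.01]$ and over convex combinations of members.

Below, all constants in $O(\cdot)$ are independent of $\epsilon$ and can be bounded explicitly in terms of $d$, $\|W\|$ and $M$. So a sufficiently small $\epsilon$ is computable. An idle member with $\mu=-0.01$ gives $A\prec I$, as required in part 1.

3. \textit{The clock.} Whichever members are selected, $c_+=(\gamma Z+\mu G)c+O(\delta\|c\|)$. The coefficient of $\mu$ in the price is
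\begin{equation}\label{eqn:mu}
z_c^TGc=(\gamma^2-\tfrac14)(p^2-q^2)+\mu\|Gc\|^2+O(\delta\|c\|^2).
\end{equation}
Let $c\neq0$. If $|q|\ge\frac32|p|$, this is negative, so $\mu=0.01$ and $c_+=(1.015p,-0.995q)+O(\delta\|c\|)$. If $|p|\ge\frac32|q|$, it is positive, so $\mu=-0.01$ and $c_+=(0.985p,-1.005q)+O(\delta\|c\|)$. In all cases $\|c_+-Zc\|\le0.02\|c\|$.

It follows that the set $\cW:=\{c\ne0:\frac12|p|\le|q|\le2|p|\}$ is invariant, and that $pq$ alternates in sign on it. An orbit that never enters $\cW$ keeps the same dominant coordinate, which decays geometrically. For such an orbit $c\to0$.

4. \textit{The groups alternate.} Replacing each selected member by the idle member of its group cannot lower the price. Hence $z_v^Tv_+\le O(\eta)\|c\|^2$, which implies
\begin{equation}\label{eqn:ISS}
\|v_+\|\le\tfrac12\|v\|+O(\sqrt\eta)\|c\| .
\end{equation}
So $c\to0$ implies $v\to0$, and only orbits with $c\in\cW$ remain to be studied. Since $\|c_+\|\ge0.98\|c\|$, they eventually satisfy $\|v\|=O(\sqrt\eta)\|c\|$. Every member of group $(\pm)$ then has price $z_c^TE_\pm c+O(\eta)\|c\|^2$, while
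\[
z_c^T(E_+-E_-)c=-2\delta(1-2\gamma\mu)pq+O(\delta^2\|c\|^2).
\]
We have $|pq|\ge\frac25\|c\|^2$ and $\eta=\epsilon\delta$. Thus only group $(+)$ is used when $pq>0$, and only group $(-)$ when $pq<0$. The steps therefore alternate between
\[
v_+=\theta\gamma N_\nu v\quad\text{and}\quad v_+=\theta\gamma Sv+\theta'MDv,
\]
where $\theta,\theta'\in[0,1]$ and $\nu\in[-1,0]^d$ depend on the step.

After a $(+)$ step, $b+b'=0$. After the next $(-)$ step, $a=0$ and $s=0$. After the next $(+)$ step, $b=b'=0$. These last two patterns then repeat. At a $(-)$ step with $b=0$ and $\theta>0$, the part of the price of $\gamma N_{\nu'}$ that depends on $\nu'$ is $\theta\gamma^2r(a+r\nu)^T\nu'$. For $r\neq0$, it is minimal at $\nu'=\nu$ exactly when $\nu=-\sigma_1(a/r)$. Hence
\[
r_+=-\theta\gamma r,\qquad b'_+-b_+=\theta\gamma r\,\sigma_1(a/r).
\]
If $r=0$ or $\theta=0$, then $b'_+=b_+$. It follows that, while $r\ne0$, the vectors $\sigma_1(a/r)$ at successive $(-)$ steps obey~\eqref{eqn:network} with $h=1$ exactly.

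5. \textit{The mortal case.} By part 4 and Proposition~\ref{pro:network}(i), some $(+)$ step starts with $a=0$, $s=0$ and $b=b'$. There $Dv=0$ and $z_v^TSv=(\theta\gamma+\frac12)r^2\ge0$. Since $z_c^TZc>0$, the brake is the only cheapest member, so $v_+=0$. From then on $v=0$ and
\[
c_+=\big((\gamma+\chi)Z+\mu G+E_\pm\big)c,
\]
with $\chi=0$ at $(-)$ steps and $\chi=-3\eta$ at $(+)$ steps. For the selected sign, $\|E_\pm c\|=\sqrt2\,\delta\,\big||p|-|q|\big|$. Either $|\mu|=0.01$ or~\eqref{eqn:mu} vanishes, so $\big||p|-|q|\big|=O(|\mu|+\delta)\|c\|$. Therefore
\begin{align*}
|p_+/p|&=1+\eta+\chi+\tfrac32\mu+O(\delta|\mu|+\delta^2),\\
|q_+/q|&=1+\eta+\chi-\tfrac12\mu+O(\delta|\mu|+\delta^2).
\end{align*}
Using $\log(1+y)\le y-y^2/3$ for $|y|\le\frac12$, one step increases $\log|pq^3|$ by at most
\[
4(\eta+\chi)-\tfrac34\mu^2+O(\delta|\mu|+\delta^2)\le4(\eta+\chi)+O(\delta^2).
\]
Over two steps this is $-4\epsilon^3+O(\epsilon^4)<0$. As $c\in\cW$, we get $c\to0$. All orbits thus tend to $0$, and $\rho<1$ by Theorem~\ref{thm:rate}.

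6. \textit{The immortal case.} Let $\xi_j$ be the orbit in Proposition~\ref{pro:network}(ii) for $h=1$. For a rational $\omega>0$, put $c_k:=\gamma^k(1,-(-1)^k)$ and $v_k:=\omega\sqrt\eta\,\gamma^k\hat v_k$, where
\begin{align*}
\hat v_{2j}&:=(1,\ \one^T\xi_j,\ W\xi_j,\ 0,\ 0),\\
\hat v_{2j+1}&:=(-1,\ 0,\ 0,\ W\xi_j-\xi_{j+1},\ W\xi_j).
\end{align*}
This sequence is generated by $\mu=0$ together with $(E_-,\gamma N_{-\xi_{j+1}})$ at step $2j$ and $(E_+,\gamma S)$ at step $2j+1$. We check that these choices have minimal price.

The coefficient~\eqref{eqn:mu} is exactly zero, since $p^2=q^2$ and the selected $E_\pm$ annihilates $c$. By part 4, $\nu$ is optimal and the other group is more expensive. The $\hat v_k$ are bounded in terms of $W$, so we can fix $\omega$, independently of $\epsilon\le1$, with $|z_v^Tv_+|\le\eta p^2$. Since $z_c^TZc=2\gamma p^2$, switching to the idle member raises the price by at least $(2\gamma-1)\eta p^2>0$. At $(+)$ steps, $z_v^TDv\ge\gamma\omega^2\beta^2\eta p^2$. Switching to the brake therefore raises the price by at least
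\[
(M\gamma\omega^2\beta^2-6\gamma-1)\eta p^2,
\]
which is positive for $M:=8/(\omega\beta)^2$.

Hence the sequence satisfies~\eqref{eqn:select}, and so does every positive multiple of it. It grows like $\gamma^k$, which proves (ii).
\end{proof}

\begin{remark}
For rational data, $\Phi$ is semialgebraic and the condition $m_k<1$ is decidable for each $k$. Local linear convergence can thus always be certified when it holds. Theorems~\ref{thm:convex} and~\ref{thm:strict} imply that the required $k$ has no computable bound.
\end{remark}

\section{NUMERICAL EXAMPLES}\label{sec:example}
Two examples that can be evaluated by hand illustrate the tests of Section~\ref{sec:rate}.
\begin{problem}\label{prb:ex1}
\[
\min_{x\in\Rset^2}\ \tfrac12x^T\begin{bmatrix}5&-4\\-4&5\end{bmatrix}x\quad\text{subject to}\quad x\ge0 .
\]
\end{problem}
Take $B=I$. For $\alpha\le\frac15$, the matrix $I-\alpha H$ is nonnegative with largest eigenvalue $1-\alpha$. For $\alpha\ge\frac15$, its diagonal is nonpositive and the two coordinate vectors attain~\eqref{eqn:cone}. Hence $\rho=\max\{1-\alpha,4\alpha\}$, and the exact condition is $\alpha<\frac14$. Imposing~\eqref{eqn:classical} on $\cT$ gives $\alpha<\frac29$, which is not necessary. Imposing it only on $\cK$ gives $\alpha<\frac25$, which is not sufficient: for $\alpha=0.3$, the iterates from $(1,0)$ are $(0,1.2)$, $(1.44,0)$, and so on.

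\begin{problem}\label{prb:ex2}
\[
\min_{w,t\in\Rset}\ t\quad\text{subject to}\quad 50w^2\le t,\quad\tfrac12w^2\le t .
\]
\end{problem}
Take $B=\diag(1,0)$. Each step multiplies $w$ by the point of $[1-100\alpha,1-\alpha]$ nearest to $\frac12$. Every $\alpha\in(0,1]$ gives convergence, as Theorem~\ref{thm:one} predicts. The second constraint is redundant, yet without it convergence requires $\alpha<0.02$. For $\alpha=\frac14$ one multiplier has $\alpha H(\lambda)=B$, while $\rho=\frac12$. So the restriction $\kappa\ge\frac12$ in Theorem~\ref{thm:one} is sharp.

\section{CONCLUSIONS}\label{sec:conclusions}
Under MFCQ, the local rate of SQP with a poor Hessian approximation is the growth rate of the map defined by~\eqref{eqn:Phi}. Interpolation can enforce linear convergence exactly when the second-order condition~\eqref{eqn:SOSC} holds. A given coefficient can be tested exactly when the multiplier is unique, and it can be certified by a single good multiplier otherwise. No algorithm decides the general case, even for convex problems with bounds and two quadratic constraints, or for problems with strict complementarity.

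The constraints in Theorem~\ref{thm:strict} are nonconvex. We leave open whether local convergence is decidable when convexity and strict complementarity hold together.

\end{document}
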